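# Global Convergence of Nonholonomic Learning from Small Initial Weights with an Unknown Number of Sources

Claude

*Autonomous unpublished manuscript*

**The nonholonomic orthogonal learning algorithm for blind source separation is known to be locally stable when there are as many outputs as sources. In simulations it also silences superfluous outputs. This article proves that the unmodified on-line algorithm separates the sources and finds their number from almost every initial matrix, provided that this matrix is multiplied by a small enough constant and the decreasing learning rate is small enough. The result holds for any number $n$ of sources and any number $m\ge n$ of noiseless sensors. The activation function is smooth and odd, has derivatives of polynomial growth, and has positive slope at the origin. The source kurtoses must share the sign selected by its third derivative, except that one of them may vanish. The sources may be intermittent, as long as their empirical distribution converges at a polynomial rate to a product distribution with finite moments. The main step shows that no source is lost while the superfluous outputs decay, and it uses a Hamiltonian structure hidden in nonholonomic decorrelation. Two examples for the averaged equation show that neither the positive slope nor the small initial scale can be omitted.**

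## 1 Introduction

Blind source separation seeks a matrix that turns observed linear mixtures back into independent signals. Since the scales of these signals cannot be identified, Amari, Chen, and Cichocki (2000) proposed to delete the diagonal terms of the natural gradient rule. Their theorem 3 states that the resulting nonholonomic algorithm, or its transposed version, is locally stable at a separating solution when a moment inequality holds. That theorem assumes equally many outputs and sources. They also found by simulation that, when there are too many outputs, the superfluous ones decay to zero.

A local theorem leaves two questions open. The first is whether learning reaches a separating solution from a completely mixed state. The second is whether the right number of outputs survives. The rule does not hold the output powers at any level, so too many outputs might decay and a source might disappear. This does happen for the cubic rule in the corollary of their theorem (see section 6).

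This article answers both questions for small initial weights (theorem 3 below). We assume noiseless mixtures, smooth odd activation functions with positive slope, and sources that are independent in the long run and have kurtoses of the matching sign, at most one being zero. For almost every matrix $W_0$, all sufficiently small $\epsilon>0$, and all sufficiently small learning rates of a standard decreasing form, the on-line algorithm started at $\epsilon W_0$ converges to a nonsingular matrix. Exactly $n$ of the limiting outputs are scaled copies of the $n$ sources, and the others are zero. The factor $\epsilon$ changes only the scale of the initial outputs, so the initial mixing is arbitrary. No prewhitening or estimate of $n$ is used. The thresholds for $\epsilon$ and the learning rate are not explicit.

The principal difficulty is the second question. Small outputs first decorrelate one another, and the states in which a source has been lost are global minima of the decorrelation cost. The usual theorems on avoiding saddle points therefore do not apply. We show that decorrelation becomes a Hamiltonian system in suitable coordinates. The trajectories that lose a source expand volume faster than the region available to them grows, so they form a null set (theorem 2).

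## 2 Review of Existing Convergence Results

Let $s(t)\in\mathbb R^n$ be the source signals, and let

$$x(t)=As(t),\qquad y(t)=W(t)x(t),\tag{2.1}$$

where $A$ is an unknown $m\times n$ matrix of rank $n$ and $W(t)$ is $m\times m$. The nonholonomic algorithm is

$$W(t+1)=W(t)-\eta(t)F[y(t)]W(t),\qquad t=1,2,\dots,\tag{2.2}$$

where $F$ has the entries

$$f_{ii}=0,\qquad f_{ij}=\varphi_i(y_i)y_j+y_i\psi_j(y_j)\quad(i\ne j).\tag{2.3}$$

The choices $\psi_j=0$ and $\varphi_i=0$ give the direct and transposed rules of Amari et al. (2000).

We write $C=WA$. An $m\times n$ matrix is *separating* if every column has exactly one nonzero entry and every row has at most one. We say that learning *succeeds* if $W(t)$ converges to a nonsingular matrix $W_\infty$ for which $W_\infty A$ is separating. Three groups of earlier results bear on this property.

The first group is local. Stability conditions for equivariant rules were obtained by Cardoso and Laheld (1996) and Amari, Chen, and Cichocki (1997); Forré (2026) gives a recent rigorous account for square mixtures. For $m>n$, Ye, Zhu, and Zhang (2004) showed that the ordinary natural gradient rule diverges. Zhu, Zhang, and Ye (2006) derived local stability conditions for a generalized orthogonal rule with unknown $n$. The recent nonholonomic method of Merah and Ghecham (2026) takes $n$ as an input and reduces the dimension first.

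The second group concerns global behavior without whitening. Cheung and Xu (2000) analyzed two channels with a cubic activation. Ge and Ma (2010) found numerically that the likelihood can have spurious maxima even when the signs of the kurtoses are matched.

The third group assumes whitened data of the correct dimension, or computes such data from a batch. Deflation then has no spurious solutions (Delfosse & Loubaton, 1995), and polynomial-time batch methods exist (Arora, Ge, Moitra, & Sachdeva, 2012). Liu, Chiu, and Xu (2004) and Xu (2007) studied a weighted fourth-order approximation of the likelihood on orthogonal matrices. Jin (2026) proved that every critical point of the unweighted fourth-power objective, other than a signed permutation, is a strict saddle.

We know of no earlier theorem showing that algorithm 2.2 reaches a separating solution from a mixed state for general $n$, or that it retains all the sources when $m>n$.

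## 3 Derivation of the Averaged Learning Equation

Throughout, the activation functions are smooth, and they and all their derivatives grow at most polynomially. The letter $K$ denotes constants that may change from line to line.

We assume that there are a number $\gamma\in(0,1]$ and a random vector $s$ with the following properties. The components of $s$ are independent, with zero means, unit variances, and finite moments of all orders. For each integer $\nu\ge0$, there is a constant $K_\nu$ such that

$$\Big|\frac1T\sum_{t=1}^Tg(s(t))-E[g(s)]\Big|\le K_\nu T^{-\gamma}\tag{3.1}$$

for all $T\ge 1$ and all continuously differentiable $g$ with $\|\nabla g(u)\|\le1+\|u\|^\nu$. We put $\kappa_a=E[s_a^4]-3$. The learning rate is

$$\eta(t)=\eta\,t^{-\mu},\qquad 1-\gamma/2<\mu\le1,\tag{3.2}$$

with $\mu$ fixed.

**Remark 1.** Condition 3.1 concerns a single signal sequence and does not require stationarity. It holds almost surely for independent samples of $s$. It also holds when each source is independent white noise with finite moments, multiplied by its own finite irreducible aperiodic Markov envelope, which may take the value zero. In both cases, $\max_{t\le T}\|s(t)\|$ grows more slowly than any power of $T$. One divides the range into cubes of side $T^{-c}$, with $c>0$ small, and applies Hoeffding's inequality to their frequencies (Glynn & Ormoneit, 2002).

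Let $\bar F(C)=E[F(Cs)]$. The averaged equations, in continuous time $\tau$, are

$$\dot W=-\bar F(C)W,\qquad \dot C=-\bar F(C)C.\tag{3.3}$$

By independence, $\bar F$ vanishes at every separating matrix $C^*$. Let $\mathcal I$ be the set of nonzero rows of $C^*$, put $y=C^*s$, and define

$$a_{ij}=E[\varphi_i'(y_i)]E[y_j^2]+E[y_j\psi_j(y_j)],\qquad b_{ij}=E[y_i\varphi_i(y_i)]+E[y_i^2]E[\psi_j'(y_j)].$$

We call $C^*$ *strictly stable* if

$$\begin{aligned}&a_{ij}+a_{ji}>0,\quad a_{ij}a_{ji}>b_{ij}b_{ji}&&(i,j\in\mathcal I,\ i\ne j),\\&a_{ij}>0&&(i\notin\mathcal I,\ j\in\mathcal I).\end{aligned}\tag{3.4}$$

For the direct and transposed rules, the second inequality gives the two moment conditions in theorem 3 of Amari et al. (2000). The first is automatic for strictly increasing activations that vanish at zero. The next theorem extends their result to $m\ge n$ and to the on-line recursion. Its part b uses the standard perturbed-state method (Kushner & Yin, 2003).

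**Theorem 1.** *Let $C^*$ be separating.*

*(a) If $C^*$ is strictly stable, it is Lyapunov stable for equation 3.3, and every solution starting near it converges exponentially to a separating matrix. If one of the inequalities 3.4 is strictly reversed, the linearization at $C^*$ has an eigenvalue with positive real part.*

*(b) Suppose that $W(1)$ is nonsingular and that the averaged solution starting at $W(1)A$ converges to a strictly stable $C^*$. Then, under conditions 3.1 and 3.2, algorithm 2.2 succeeds for all sufficiently small $\eta$.*

**Proof.** Every $C$ can be written uniquely as $C^*+ZC^*$, with $Z_{ij}=0$ for $j\notin\mathcal I$. Independence and the zero means give the linearization

$$\dot Z_{jj}=0,\qquad \dot Z_{ij}=-a_{ij}Z_{ij}-b_{ij}Z_{ji}\qquad(j\in\mathcal I,\ i\ne j).$$

The off-diagonal part splits into blocks of size two ($i\in\mathcal I$) and one ($i\notin\mathcal I$). Conditions 3.4 say exactly that these blocks are stable, and a strictly reversed inequality makes one block unstable.

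Write $C=u+z$, where $u$ retains the entries at the nonzero positions of $C^*$. The vector field vanishes when $z=0$. Hence $\dot z=\mathcal A(C)z$ and $\|\dot u\|\le K\|z\|$ near $C^*$, with $\mathcal A$ continuous. Under conditions 3.4, there are an inner product and $\lambda>0$ such that $\langle z,\mathcal A(C)z\rangle\le-2\lambda\|z\|^2$ near $C^*$. This proves part a.

For part b, let $\mathcal B$ be a closed ball containing the unit neighborhood of the averaged trajectory, and put $F_t(C)=F(Cs(t))$. By condition 3.1, the sum $\sum_{t\le T}(F_t-\bar F)$ is $O(T^{1-\gamma})$ in the $C^1$ norm on $\mathcal B$. Summation by parts shows that

$$\Xi_t=\sum_{t'\ge t}\eta(t')(F_{t'}-\bar F)$$

converges in that norm and has norm at most $\rho_t=K\eta\,t^{1-\gamma-\mu}$. Since

$$\eta(t)F_t=\eta(t)\bar F+\Xi_t-\Xi_{t+1},\tag{3.5}$$

all steps taken from $\mathcal B$ are uniformly $O(\eta)$. Moreover, $\|F_t\|\le L_t=K(1+\|s(t)\|^\nu)$ on $\mathcal B$ for some even $\nu$, and the time averages of $L_t$ are bounded.

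Put $\tilde W(t)=[I-\Xi_t(C(t))]W(t)$ and $\tilde C=\tilde WA$. As long as the iterates remain in $\mathcal B$, equation 3.5 gives

$$\tilde W(t+1)=[I-\eta(t)\bar F(\tilde C(t))+e_t]\tilde W(t),\qquad\|e_t\|\le K\eta(t)\rho_tL_t.\tag{3.6}$$

Because $2\mu+\gamma>2$, the errors have total size $\sum\|e_t\|\le K\eta^2$. Thus $\tilde C$ follows an Euler scheme for equation 3.3 with a small total error. By Gronwall's inequality, it enters any prescribed neighborhood of $C^*$, at some time $t_0$, if $\eta$ is small enough.

While $\tilde C=u+z$ stays near $C^*$, we have

$$\|z(t+1)\|\le(1-\lambda\eta(t))\|z(t)\|+K\|e_t\|,\qquad\|u(t+1)-u(t)\|\le K\eta(t)\|z(t)\|+K\|e_t\|.$$

Summing the first inequality gives $\lambda\sum_{t\ge t_0}\eta(t)\|z(t)\|\le\|z(t_0)\|+K\eta^2$. It follows by induction that $\tilde C$ never leaves the neighborhood. Also, $u$ converges and $z\to0$.

Finally, $\|\bar F(\tilde C)\|\le K\|z\|$. The factors in equation 3.6 are therefore invertible and differ from $I$ by a summable sequence. Their product has a nonsingular limit, and $W(t)$ has the same limit as $\tilde W(t)$. ∎

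## 4 Decorrelation and the Number of Sources

When the outputs are small, the linear parts of the activation functions dominate. Up to the unit of time, this leads to the equation

$$\dot X=-\tfrac12\operatorname{off}(R)X,\qquad R=XX^T,\tag{4.1}$$

for an $m\times n$ matrix $X$. Here, $\operatorname{off}(R)=R-D$, $D=\operatorname{diag}(d_i)$, and $d_i=R_{ii}$. It implies

$$\dot R=\tfrac12(DR+RD)-R^2,\qquad \dot d_i=-\sum_{j\ne i}R_{ij}^2.\tag{4.2}$$

Every output power is nonincreasing, and rank can be lost in the limit. For instance, if $n=1$ and all the outputs start equal, with $m\ge2$, they all tend to zero.

We use the theorem of Łojasiewicz (1984): a bounded trajectory of the gradient flow of an analytic function, in an analytic metric, converges to a critical point.

**Theorem 2.** *Every solution of equation 4.1 converges to a matrix with mutually orthogonal rows. Let $V$ be an $m\times n$ matrix of rank $n$ with no zero row. For almost every $\xi\in\mathbb R^m$, the limit from $X(0)=\operatorname{diag}(e^{\xi_i/2})V$ has exactly $n$ nonzero rows. In particular, this holds for almost every $X(0)$.*

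**Proof.** Equation 4.1 is the gradient descent flow of $\frac18\sum_{i\ne j}R_{ij}^2$. By equation 4.2, its solutions are bounded and $\int_0^\infty R_{ij}^2\,d\tau<\infty$ for $i\ne j$. This proves the first statement. Let $\mathcal I$ be the set of nonzero rows of the limit, $\mathcal J$ its complement, and $k=|\mathcal I|\le n$.

*Step 1: Hamiltonian coordinates.* Define $Y=\operatorname{diag}(Y_i)$, $q$, and $p$ by

$$Y_i(\tau)=\int_0^\tau\exp\Big(\xi_i+\int_0^{\sigma}d_i\Big)d\sigma,\qquad q_i=\log Y_i,\qquad p_i=Y_i/\dot Y_i.$$

Then

$$R=\dot Y^{1/2}V(I+V^TYV)^{-1}V^T\dot Y^{1/2},$$

because both sides have the same initial value and solve the first equation in 4.2, with $D(\tau)$ regarded as given. With $\tilde V=Y^{1/2}V$, it follows that

$$P:=\operatorname{diag}(p)^{1/2}R\operatorname{diag}(p)^{1/2}=\tilde V(I+\tilde V^T\tilde V)^{-1}\tilde V^T.$$

The eigenvalues of $P$ lie in $[0,1)$. Since $Y_i\ge e^{\xi_i}\tau$ and $V$ has rank $n$, we have $\operatorname{tr}P\to n$. Put

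$$\ell_i=P_{ii}=p_id_i,\qquad g_i=(P-P^2)_{ii}.$$

Each $g_i$ is positive, because $P-P^2=\tilde V(I+\tilde V^T\tilde V)^{-2}\tilde V^T$ and no row of $V$ vanishes.

The function $\Psi(q)=\log\det(I+V^T\operatorname{diag}(e^{q_i})V)$ has gradient $\ell$ and Hessian

$$H_{ij}=\delta_{ij}\ell_i-P_{ij}^2.$$

The off-diagonal entries of $H$ are nonpositive, and its row sums are the $g_i$. Hence $H$ is positive definite for every $q$. The dynamics becomes

$$\dot q_i=1/p_i,\qquad\dot p_i=1-\ell_i(q).\tag{4.3}$$

This system has the Hamiltonian $\sum_i(\log p_i-q_i)+\Psi(q)$, which is concave in $p$ and convex in $q$. As $\tau\to0$, we have $q_i-\log\tau\to\xi_i$ and $p_i\to0$, together with the derivatives in $\xi$.

Each $p_i$ is increasing, and $0<p_i\le\tau$. If $i\in\mathcal I$, then $p_i\le1/d_i$ is bounded. Conversely, if $p_i$ were bounded and $d_i\to0$, then $\dot p_i\to1$, which is impossible. Thus $\mathcal I$ consists exactly of the indices with bounded $p_i$.

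*Step 2: A bound for the decaying outputs.* We claim that

$$p_j(\tau)\ge c\tau\quad(j\in\mathcal J,\ \tau>0),\qquad c=(16m)^{-m}.\tag{4.4}$$

Suppose that this fails for $j$ at time $\tau_0$. Arrange in increasing order the numbers $p_l(\tau_0)\ge p_j(\tau_0)$, together with $\tau_0$. Two consecutive ones satisfy $p_+>16mp_-$. Let

$$\mathcal G=\{i:p_i(\tau_0)\le p_-\},\qquad\omega=\sum_{i\in\mathcal G}(1-\ell_i)=\sum_{i\in\mathcal G}\dot p_i,$$

so that $j\in\mathcal G$. The integral of $\omega$ over $[\tau_0-p_+/2,\tau_0]$ is at most $mp_-$. Hence $\omega(\tau_1)<1/8$ at some time $\tau_1$ in this interval. Since $0\le\dot p_l\le1$, we have $p_l\ge p_+/2\ge4p_-$ for all $l\notin\mathcal G$ and $\tau\ge\tau_1$.

From $\dot\ell=H\dot q$, we get

$$\dot\ell_i=\frac{g_i}{p_i}+\sum_{l\ne i}P_{il}^2\Big(\frac1{p_i}-\frac1{p_l}\Big).$$

When this is summed over $i\in\mathcal G$, the terms with $l\in\mathcal G$ cancel. Let $P_{\mathcal G}$ be the principal submatrix of $P$ indexed by $\mathcal G$. For $\tau\ge\tau_1$, as long as $p_i\le2p_-$ on $\mathcal G$,

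$$-\dot\omega\ge\frac1{4p_-}\sum_{i\in\mathcal G}\Big(g_i+\sum_{l\notin\mathcal G}P_{il}^2\Big)=\frac{\operatorname{tr}(P_{\mathcal G}-P_{\mathcal G}^2)}{4p_-}\ge\frac{\omega-\omega^2}{4p_-}.$$

The last step uses the fact that $I-P_{\mathcal G}$ is positive semidefinite with trace $\omega$. Therefore $\dot\omega\le-\omega/(8p_-)$, and the integral of $\omega$ after $\tau_1$ is at most $8p_-\omega(\tau_1)<p_-$. Consequently, no $p_i$ with $i\in\mathcal G$ ever reaches $2p_-$. This contradicts $j\in\mathcal J$.

*Step 3: Expansion of volume.* For each $\tau>0$, the map $\xi\mapsto q(\tau)$ is injective. Indeed, for solutions $(q,p)$ and $(\hat q,\hat p)$ with $\xi\ne\hat\xi$,

$$\frac d{d\tau}\langle q-\hat q,p-\hat p\rangle=-\sum_i\frac{(p_i-\hat p_i)^2}{p_i\hat p_i}-\langle q-\hat q,\nabla\Psi(q)-\nabla\Psi(\hat q)\rangle.$$

The right side is nonpositive, and it is negative for small $\tau$. The inner product on the left starts at zero, so it is negative for all $\tau>0$.

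Let $J=\partial q/\partial\xi$ and $L=-\partial p/\partial\xi$, and write $p^{-2}=\operatorname{diag}(p_i^{-2})$. Then $\dot J=p^{-2}L$ and $\dot L=HJ$, with $J(0)=I$ and $L(0)=0$. Since

$$\frac d{d\tau}(J^TL)=L^Tp^{-2}L+J^THJ,$$

the matrix $J^TL$ is symmetric and positive definite for $\tau>0$. Hence $J$ is invertible, and $G=LJ^{-1}$ is symmetric and positive definite. With $\Delta=\det J>0$,

$$\dot G=H-Gp^{-2}G,\qquad\frac{\dot\Delta}{\Delta}=\sum_i\frac{G_{ii}}{p_i^2}.\tag{4.5}$$

We estimate $\Delta$ as $\tau\to\infty$ for fixed $\xi$. A prime denotes $\tau\,d/d\tau$.

First let $i\in\mathcal I$. Equation 4.5 gives $dG^{-1}/d\tau=p^{-2}-G^{-1}HG^{-1}$, so

$$\frac1{G_{ii}}\le(G^{-1})_{ii}\le(G^{-1})_{ii}(1)+\int_1^\tau p_i^{-2}.$$

Since $p_i$ has a finite positive limit, $\tau G_{ii}/p_i^2\ge1-o(1)$.

For the other indices, put

$$u=\frac1\tau\sum_{j\in\mathcal J}G_{jj},\qquad h=\sum_{j\in\mathcal J}H_{jj}=\sum_{j\in\mathcal J}\ell_j(1-\ell_j).$$

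Both lie in $[0,m]$, because $G(0)=0$ and $\dot G_{jj}\le H_{jj}\le1/4$. From $G_{jl}^2\le G_{jj}G_{ll}$, we obtain $\dot G_{jj}\ge H_{jj}-G_{jj}\dot\Delta/\Delta$. Together with $p_j\le\tau$, these estimates give

$$\Delta'\ge(k-o(1)+u)\Delta,\qquad(\Delta u)'\ge(h-u)\Delta,$$

where we take the $o(1)$ term to be nonnegative. Let $\Theta=(m+2+u)\Delta$. Since $k+h/(m+2)\le m+1$,

$$\Theta'\ge\big[(m+2)(k-o(1))+h+(m+1)u\big]\Delta\ge\Big(k-o(1)+\frac h{m+2}\Big)\Theta.\tag{4.6}$$

Now suppose that $k<n$. For $j\in\mathcal J$, the quantity $p_j^2d_j/\tau=\ell_jp_j/\tau$ lies in $[0,1]$. Using $\dot d_j\le0$ and equation 4.4, we find

$$(p_j^2d_j/\tau)'\le2\ell_j(1-\ell_j)-c\,\ell_j.$$

Also, $\sum_{j\in\mathcal J}\ell_j\ge\operatorname{tr}P-k\ge1-o(1)$. Summation and integration yield

$$\int_1^\tau h(\sigma)\frac{d\sigma}\sigma\ge\Big(\frac c2-o(1)\Big)\log\tau.$$

The ratio $\Theta/\Delta$ is bounded above and below. Equation 4.6 therefore implies

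$$\Delta(\tau)\ge\tau^{k+c_1}\quad\text{for all large }\tau,\qquad c_1=\frac c{4(m+2)}.\tag{4.7}$$

*Step 4: Comparison of volumes.* By equations 4.3, 4.4, and 4.7, for every $\xi$ with $k<n$ there is an integer $T\ge2$ such that, for all $\tau\ge T$,

$$\Delta\ge\tau^{k+c_1},\qquad|q_i|\le T\tau\quad(i\in\mathcal I),\qquad|q_j|\le T\log\tau\quad(j\notin\mathcal I).$$

For a fixed index set $\mathcal I$ and a fixed $T$, let $\mathcal E$ be the closed set of all $\xi$ satisfying these inequalities. Injectivity and the change of variables formula give

$$\operatorname{vol}(\mathcal E)\,\tau^{k+c_1}\le(2T)^m\tau^k(\log\tau)^{m-k}.$$

Letting $\tau\to\infty$ shows that $\operatorname{vol}(\mathcal E)=0$. There are countably many pairs $(\mathcal I,T)$, so $k=n$ for almost every $\xi$. The last statement follows from Fubini's theorem, applied to the lengths and directions of the rows of $X(0)$. ∎

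**Remark 2.** Closed-form solutions of Riccati-type learning equations are familiar from Oja's flow (Yan, Helmke, & Moore, 1994). The monotonicity used for injectivity is a classical property of concave-convex Hamiltonian systems (Rockafellar, 1973). Volume expansion is used to prove almost-everywhere convergence by Rantzer (2001). What is new here, as far as we know, is the representation 4.3 and the estimates 4.4 and 4.7.

## 5 Global Stability Analysis

In this section, $\varphi_i=\varphi$ and $\psi_i=\psi$ for all $i$, and both functions are odd. Put

$$\alpha=\varphi'(0)+\psi'(0),\qquad\beta=\tfrac16\big(\varphi'''(0)-\psi'''(0)\big).$$

**Theorem 3.** *Let $m\ge n\ge1$, and let the assumptions of section 3 hold. Suppose that*

$$\alpha>0,\qquad\beta\kappa_a\le0\quad(a=1,\dots,n),\tag{5.1}$$

*with $\beta\kappa_a=0$ for at most one $a$. Then for almost every $m\times m$ matrix $W_0$, there is $\epsilon_0>0$ such that the following hold for every $\epsilon\in(0,\epsilon_0)$.*

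*(a) The averaged solution starting at $\epsilon W_0A$ converges to a strictly stable separating matrix.*

*(b) There is $\eta_0>0$ such that algorithm 2.2, with $W(1)=\epsilon W_0$ and any $\eta\in(0,\eta_0)$, succeeds.*

*The number $\epsilon_0$ depends only on $W_0A$, the activation functions, and the distribution of $s$.*

**Proof.** Part b follows from part a and theorem 1, since almost every $W_0$ is nonsingular. We prove part a.

Put $C=\epsilon X$ and $\delta=\epsilon^2$. By Taylor's formula,

$$\bar F(\epsilon X)=\alpha\delta\,[\operatorname{off}(XX^T)+\delta N(X,\epsilon)].$$

Here, $N$ is smooth, has zero diagonal, and vanishes at separating matrices. With $y=Xs$, it satisfies

$$N_{ij}(X,0)-N_{ji}(X,0)=\frac\beta\alpha E[y_i^3y_j-y_iy_j^3].\tag{5.2}$$

After a change of time unit, the averaged equation is

$$\dot X=v(X)+\delta w(X,\epsilon),\qquad v=-\operatorname{off}(XX^T)X,\quad w=-NX,\quad X(0)=W_0A.\tag{5.3}$$

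The map $W_0\mapsto W_0A$ is a linear surjection, so it suffices to treat almost every $X(0)$. By theorem 2, we may assume that the solution of $\dot X=v$ converges to a matrix $X_\infty$ with exactly $n$ nonzero rows, which are orthogonal. Let $\mathcal I$ and $\mathcal J$ index its nonzero and zero rows.

*Step 1: The slow equation.* We work where the square submatrix $X_{\mathcal I}$ is invertible. Let $r(X)$ be the vector of entries $R_{ij}$, $i<j$, having at least one index in $\mathcal I$. The manifold $\mathcal M=\{r=0\}$ consists of the matrices with

$$X_{\mathcal I}=\operatorname{diag}(d_i^{1/2})_{i\in\mathcal I}\,Q,\qquad Q\in O(n),\qquad X_{\mathcal J}=0.$$

Since $R_{\mathcal{JJ}}=R_{\mathcal{JI}}R_{\mathcal{II}}^{-1}R_{\mathcal{IJ}}$, we can write $v=U(X)r$ with $U$ smooth. On $\mathcal M$, the range of $U$ consists of the matrices $SX$, with $S$ symmetric and of zero diagonal.

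Let $r_X$ be the derivative of $r$, and put $B=-r_XU$. On $\mathcal M$, we have $(SR+RS)_{ij}=(d_i+d_j)S_{ij}$. Hence $B$ is diagonal there, with the positive entries $d_i+d_j$. Near $\mathcal M$, define $\Pi=I+UB^{-1}r_X$. On $\mathcal M$, this is the projection onto the tangent space along the range of $U$. The slow equation is

$$\frac{d\bar X}{d\sigma}=\Pi(\bar X)w(\bar X,0),\qquad\bar X(0)=X_\infty.\tag{5.4}$$

Its right side is $Z\bar X$, where $Z=S-N$ and the symmetric matrix $S$ is chosen to give tangency. Thus $Z_{ii}=0$, and for distinct $i,j\in\mathcal I$,

$$d_jZ_{ij}+d_iZ_{ji}=0,\qquad Z_{ij}-Z_{ji}=-(N_{ij}-N_{ji}).$$

Put $\chi_a=-\beta\kappa_a/\alpha\ge0$ and $M_{ij}=d_i\sum_a\chi_aQ_{ia}^3Q_{ja}$. On $\mathcal M$, independence gives $E[y_i^3y_j]=d_i^{3/2}d_j^{1/2}\sum_a\kappa_aQ_{ia}^3Q_{ja}$ for $i\ne j$. Equation 5.2 then becomes

$$N_{ij}-N_{ji}=-\sqrt{d_id_j}\,(M_{ij}-M_{ji}).\tag{5.5}$$

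It follows that the $d_i$ are constant along equation 5.4, and that

$$\frac{dQ}{d\sigma}=\Omega Q,\qquad\Omega_{ij}=\frac{d_id_j}{d_i+d_j}(M_{ij}-M_{ji}).\tag{5.6}$$

This is the gradient ascent flow of

$$\Phi(Q)=\frac14\sum_{i,a}d_i\chi_aQ_{ia}^4$$

in the metric $\sum_{i<j}(d_i^{-1}+d_j^{-1})\Omega_{ij}^2$ on $O(n)$.

*Step 2: The slow limit.* We show that every critical point $Q$ of $\Phi$ that is not a signed permutation has a direction of positive second derivative. For equal weights, this is the theorem of Jin (2026), who also uses a direction of rank two.

At a critical point, $M$ is symmetric. Call an entry fractional if its square lies strictly between 0 and 1. Among the fractional entries, choose $z=Q_{ia}$ to maximize $h_{jb}=d_j\chi_bQ_{jb}^2$, and call the maximum $h$. A row that contains one fractional entry contains at least two, and at most one $\chi_b$ is zero. Hence $h>0$. All nonzero entries of row $i$ and column $a$ are fractional, so

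$$0\le\Sigma:=\sum_{b\ne a}h_{ib}Q_{ib}^2+\sum_{j\ne i}h_{ja}Q_{ja}^2\le2h(1-z^2).$$

Let $f$ be column $a$ of $Q$, let $e_i$ be the $i$th unit vector, and take $\Omega=e_if^T-fe_i^T$. Then

$$(\Omega Q)_{ia}=1-z^2,\qquad(\Omega Q)_{ib}=-zQ_{ib}\ \ (b\ne a),\qquad(\Omega Q)_{ja}=-zQ_{ja}\ \ (j\ne i).$$

Also, $\Omega^2=z(e_if^T+fe_i^T)-e_ie_i^T-ff^T$ and $(Mf)_j=h_{ja}Q_{ja}$. By the symmetry of $M$, these give $\operatorname{tr}(M\Omega^2)=-\Sigma$. Therefore

$$\frac{d^2}{d\sigma^2}\Phi(e^{\sigma\Omega}Q)\Big|_{\sigma=0}=3\sum_{j,b}h_{jb}(\Omega Q)_{jb}^2-\Sigma\ge3h(1-z^2)^2-(1-3z^2)\Sigma\ge h(1-z^2)^2>0.$$

Every solution of equation 5.6 converges, by the theorem of Łojasiewicz. We also use the following result (Lee et al., 2019, theorem 2). For a $C^1$ self-map of a manifold with everywhere invertible derivative, consider the fixed points at which the derivative has an eigenvalue of modulus greater than one. The initial points whose orbits converge to such a fixed point form a null set. Applied to the time-one map, this shows that for each choice of the $d_i$, almost every solution of equation 5.6 tends to a signed permutation.

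Replacing $X(0)$ by $X(0)O$, with $O\in O(n)$, replaces $X_\infty$ by $X_\infty O$. This leaves the $d_i$ unchanged and replaces $Q$ by $QO$. Lebesgue measure is invariant under these maps, so Fubini's theorem with Haar measure applies. For almost every $X(0)$, the solution $\bar X$ of equation 5.4 thus converges to a separating matrix $X^*$. We fix such an $X(0)$.

*Step 3: Following the slow solution.* This step is a short form of the usual singular perturbation argument (Fenichel, 1979). Fix $T>0$, and take a compact neighborhood of $\bar X([0,T])$ on which $B+B^T\ge2\lambda I$, with $\lambda>0$. Consider a solution of equation 5.3 starting at a point $X_1$ near $X_\infty$. In this neighborhood, $\dot r=-Br+\delta r_Xw$, so

$$\|r(\tau)\|\le\|r(0)\|e^{-\lambda\tau}+K\delta,\qquad\|\dot X\|\le K(\|r\|+\delta).$$

Eliminating $r$ from $\dot X=Ur+\delta w$ gives $\dot X=\delta\Pi w-UB^{-1}\dot r$. We integrate the last term by parts and use the two bounds. For $\tau\le T/\delta$, the result is

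$$X(\tau)=X_1+\delta\int_0^\tau\Pi(X)w(X,0)+O(\|r(0)\|+\epsilon).$$

Gronwall's inequality now gives

$$\|X(\tau)-\bar X(\delta\tau)\|\le K(\|X_1-X_\infty\|+\epsilon),\tag{5.7}$$

where $K$ depends on $T$ but not on $\epsilon$ or $X_1$. When the right side is small, this also keeps $X$ in the neighborhood.

Given a neighborhood of $X^*$, choose $T$ so that $\bar X(T)$ lies in its interior. By continuous dependence on $\epsilon$, the solution of equation 5.3 from $X(0)$ reaches a point $X_1$ as close to $X_\infty$ as we wish, after a fixed time and for all small $\epsilon$. By equation 5.7, it then enters the given neighborhood of $X^*$.

*Step 4: A basin independent of $\epsilon$.* Label the sources so that output $i\in\mathcal I$ carries source $i$ at $X^*$. Write $X=X^*+ZX^*$, with $Z_{ij}=0$ for $j\notin\mathcal I$. Put $\theta_{ij}=Z_{ij}-Z_{ji}$ for $i<j$ in $\mathcal I$.

To first order, $r_{ij}=d_jZ_{ij}+d_iZ_{ji}$. Hence the diagonal entries $Z_{ii}$, together with $r$ and $\theta$, are local coordinates. In these coordinates, the separating matrices are given by $r=0$ and $\theta=0$. In particular, $\|w\|\le K(\|r\|+\|\theta\|)$.

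At $X^*$, we have $\theta_XU=0$, because $S$ is symmetric. Linearizing equation 5.5 along $\mathcal M$ shows that the derivative of $\theta_Xw$ with respect to $\theta$, at $X^*$ and $\epsilon=0$, is diagonal with the entries

$$-\frac{d_id_j}{d_i+d_j}(d_i\chi_i+d_j\chi_j)<0.$$

Consequently, there are $\lambda,K_1>0$ with the following property. For any $\omega>0$, in a small enough neighborhood of $X^*$ and for all small $\epsilon$, the upper derivatives satisfy

$$\frac{d\|r\|}{d\tau}\le-\lambda\|r\|+K_1\delta\|\theta\|,\qquad\frac{d\|\theta\|}{d\tau}\le-\lambda\delta\|\theta\|+\omega\|r\|.$$

Take $c_2=\lambda/(2K_1)$, $\omega=\lambda c_2/2$, and $\mathcal L=\|\theta\|+c_2\|r\|$. Then

$$\dot{\mathcal L}\le-\frac\lambda2(\delta\|\theta\|+c_2\|r\|),\qquad\|\dot X\|\le K(\delta\|\theta\|+c_2\|r\|).$$

The remaining length of the trajectory is thus at most a constant times $\mathcal L$, uniformly in $\epsilon$. So $X^*$ has a neighborhood, independent of small $\epsilon$, from which every solution converges to a separating matrix near $X^*$. By step 3, our solution enters this neighborhood.

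Finally, at $C=\epsilon X$ with $X$ separating and near $X^*$, Taylor expansion gives uniformly

$$\begin{aligned}a_{ij}&=\alpha\epsilon^2d_j+O(\epsilon^4)&&(j\in\mathcal I),\\a_{ij}a_{ji}-b_{ij}b_{ji}&=\alpha^2\epsilon^6d_id_j(d_i\chi_i+d_j\chi_j)+O(\epsilon^8)&&(i,j\in\mathcal I).\end{aligned}$$

The limit is therefore strictly stable for small $\epsilon$. ∎

**Corollary.** *Assume conditions 3.1 and 3.2, and let at most one kurtosis be zero.*

*(a) If all $\kappa_a\ge0$, the conclusions of theorem 3 hold for the direct rule with $\varphi(u)=\tanh u$ or $\varphi(u)=u/(u^2+c)$, $c>0$, and for the transposed rule with $\psi(u)=u+u^3$.*

*(b) If all $\kappa_a\le0$, they hold for the direct rule with $\varphi(u)=u+u^3$ and for the transposed rule with $\psi(u)=\tanh u$.*

*(c) Let $f_{ij}=\alpha_1y_iy_j+\alpha_2y_i^3y_j-\alpha_3y_iy_j^3$ for $i\ne j$, where $\alpha_2+\alpha_3\ne0$ and $(\alpha_2+\alpha_3)\kappa_a\le0$ for all $a$. For almost every $W(1)$, of any size, learning succeeds when $\alpha_1$ is sufficiently large and $\eta$ is then sufficiently small.*

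Parts a and b follow by computing $\beta$. For part c, put $\epsilon=\alpha_1^{-1/2}$. The matrix $\epsilon W(t)$ obeys the same rule with $\alpha_1=1$ and learning rate $\eta(t)/\epsilon^4$, so theorem 3 applies.

## 6 Illustrative Examples

The following analytical examples concern the averaged equation 3.3 for the direct rule.

**6.1 Example 1.** This example shows that $\alpha>0$ cannot be omitted. Let $\varphi(u)=u^3$. For $m=2$ and $n=1$, the two gains satisfy

$$\dot c_1=-E[s^4]c_1^3c_2^2,\qquad\dot c_2=-E[s^4]c_2^3c_1^2.$$

If both are nonzero, their ratio is constant and both tend to zero. The only source is lost.

More generally, for any $m>n$, no solution whose initial outputs are all nonzero can succeed. Suppose that one did, with surviving rows $\mathcal I$ and decaying rows $\mathcal J$. Let $\Gamma$ have the rows $E[y_i^3s^T]$, $i\in\mathcal I$, so that $\bar F_{\mathcal{IJ}}=\Gamma C_{\mathcal J}^T$. The matrix $T=C_{\mathcal I}^{-1}W_{\mathcal I}$ converges, and at late times it satisfies

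$$\dot T=-C_{\mathcal I}^{-1}\Gamma\,C_{\mathcal J}^T\,(W_{\mathcal J}-C_{\mathcal J}T).$$

Here, $C_{\mathcal I}^{-1}\Gamma$ has an invertible limit, and the last factor has a limit of full row rank.

Since $\|\dot C_{\mathcal J}\|\le K\|C_{\mathcal J}\|^3$, the number $\rho=\|C_{\mathcal J}(\tau)\|$ is never zero. Over the interval $[\tau,\tau+1/\rho]$, the matrix $C_{\mathcal J}$ changes by only $O(\rho^2)$. The increment of $T$ over this interval is therefore bounded away from zero as $\tau\to\infty$, which contradicts its convergence.

**6.2 Example 2.** This example shows that the small initial scale cannot be omitted. Let $m=n=2$ and $\varphi=\tanh$. Let each source take the values $\pm L$ with total probability $3L^{-4}$ and the values $\pm1$ otherwise, symmetrically, and normalize it to unit variance. The kurtosis tends to 1 as $L\to\infty$, so theorem 3 applies for large $L$.

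Let $C(0)$ range over a fixed compact set of nonsingular matrices. Along a solution, $\det C$ is constant, because $\operatorname{tr}\bar F=0$. Moreover,

$$\frac d{d\tau}E[\log\cosh y_i]=-\sum_{j\ne i}\bar F_{ij}^2\le0.$$

The fourth moments of the sources are bounded uniformly in $L$, so $E|y_i|$ is uniformly comparable to the norm of row $i$. The rows are therefore bounded independently of $L$. Hence the absolute gains $c_1,c_2$ of any separating limit lie in a fixed compact subset of $(0,\infty)$. Uniformly on this set,

$$\frac{a_{12}a_{21}}{b_{12}b_{21}}\longrightarrow\frac{2c_1}{\sinh2c_1}\cdot\frac{2c_2}{\sinh2c_2}<1\qquad(L\to\infty).$$

For large $L$, every possible separating limit is thus linearly unstable, by theorem 1. By the result of Lee et al. (2019), almost no initial matrix in the given set leads to separation. No single initial scale can serve for all source distributions satisfying condition 5.1.

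## 7 Conclusion

The local stability theorem for nonholonomic learning has been extended to convergence of the on-line algorithm from almost every initial matrix, after that matrix is scaled down sufficiently. The result covers any number of superfluous outputs. It assumes noiseless mixtures, a small decreasing learning rate, smooth odd activation functions with positive slope, and long-run independent sources whose kurtoses have the matching sign. Under these assumptions, learning proceeds in two stages. Decorrelation first selects exactly as many outputs as there are sources, and a slower rotation then separates them.

Example 2 shows that small weights are needed for general activation functions. We have not settled whether they are needed for $\varphi(u)=u+u^3$ when $m>n$. Explicit thresholds, sensor noise, and kurtoses of mixed signs are also outside the present results.
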